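# The Exact Memory–Violation Trade-off for COCO with $O(\sqrt T)$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained online convex optimization (COCO), gradient-type policies that store a few vectors attain $O(\sqrt T)$ regret with $\tilde O(\sqrt T)$ cumulative constraint violation (CCV). Sarkar and Sinha recently lowered the CCV to $O(d\log^2T)$ with a policy that stores the geometry of the feasible set. We show that memory separates these two regimes, and we determine the whole trade-off. In dimension $d$, the least number of bits with which a policy can attain $O(\sqrt T)$ regret and CCV at most $V$ is
$$\frac d2\log_2T+\Big\lfloor\frac{(d+1)^2}{4}\Big\rfloor\log_2\frac{\sqrt T}{V}\ \pm\ O\big(d^2\log(d\log T)\big),$$
for every $V$ between order $d\log^2T$ and $\sqrt T$. This gives the exact minimax CCV exponent in every fixed dimension and at every memory size. The lower bound covers randomized policies with unlimited computation, even when the constraints are i.i.d. The matching policy is efficient: at full memory it has dimension-free $O(\sqrt T)$ regret and $O(d\log^2T)$ CCV, using one projection and $O(d^2)$ amortized operations per round. Under the online matrix–vector conjecture, this running time is essentially optimal.

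## 1 Introduction

In COCO, a learner plays points $x_1,\dots,x_T$ in a convex set $\mathcal X\subset\mathbb R^d$. After each play, an adversary reveals a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. The benchmark is $\mathcal X^\star=\{u\in\mathcal X: g_t(u)\le 0\text{ for all }t\}$.

**Assumption 1 (Common feasibility).** $\mathcal X^\star\neq\emptyset$.

The two performance measures are
$$\mathsf{Regret}_T=\max_{u\in\mathcal X^\star}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathsf{CCV}_T=\sum_{t=1}^T\big(g_t(x_t)\big)_+ .$$

Primal–dual and Lyapunov policies keep one iterate and a few scalars. Their best guarantee is $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV (Sinha and Vaze, 2024). Sarkar and Sinha (2026b) obtain $O(\sqrt{dT\log T})$ regret with only $O(d\log^2T)$ CCV by integrating a Hedge density over the surviving feasible set. They observe that few constraints need to be retained, and they leave an efficient implementation open. This raises a basic question: can a lightweight policy also have small CCV, and if not, how much must a policy remember?

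We answer this question up to lower-order terms. Write
$$\Delta_d=\lfloor (d+1)^2/4\rfloor .$$
Regret $O(\sqrt T)$ by itself costs $\frac d2\log_2T$ bits. **Every further $\Delta_d$ bits halve the optimal CCV**, until it becomes polylogarithmic. In particular, at $O(\sqrt T)$ regret:

- For fixed $d$ and $\mu\log_2T$ bits with $\mu>d/2$, the minimax CCV is $\tilde\Theta(T^\nu)$, where $\nu=\big(\frac12-\frac{\mu-d/2}{\Delta_d}\big)_+$.
- Every policy with at most $d^2$ bits has CCV $\Omega(\sqrt T)$, with a constant independent of $d$.
- Every policy that stores $O(1)$ vectors at $O(\log T)$-bit precision has CCV $\Omega(T^{1/2-O(1/d)})$.

The lower bound rests on the fact that a no-regret policy can be made to follow any bounded martingale. If the martingale moves along a hidden affine subspace of feasible points, the policy must remember the subspace or keep stepping off it. The $k$-dimensional affine subspaces of $\mathbb R^d$ have $(k+1)(d-k)$ parameters, and the maximum over $k$ is $\Delta_d$. The upper bound shows that arbitrary convex constraints are no harder. It maintains a metric of bounded condition number, whose description length has the same coefficient $\Delta_d$.

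### 1.1 Related work

**Online optimization with constraints:** Long-term constraints were studied by Mannor et al. (2009) and Mahdavi et al. (2012). Table 1 lists the closest guarantees. Polynomial CCV lower bounds were known for $d\ge T$ (Sinha and Vaze, 2024), for weakly adaptive policies (Sarkar and Sinha, 2026a), and for projected gradient descent (Balasundaram et al., 2026).

| Reference | Regret | CCV | Stored between rounds |
|---|---|---|---|
| Sinha and Vaze (2024) | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | $O(d)$ numbers |
| Sarkar and Chakrabartty (2026) | $O(\sqrt{dT\log d})$ | $O(\sqrt{dT\log d})$ | cumulative cost, feasible set |
| Sarkar and Sinha (2026b) | $O(\sqrt{dT\log T})$ | $O(d\log^2T)$ | cumulative cost, feasible set |
| **This paper**, upper bound | $O(\sqrt T)$ | $O((d\log T+2^{-b}\sqrt T)\log T)$ | $\approx\frac d2\log_2T+b\Delta_d$ bits |
| **This paper**, lower bound | $O(\sqrt T)$ | $\Omega(2^{-b}\sqrt T/(1+b)^6)-1$ | $\frac d2\log_2T+b\Delta_d$ bits |

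*Table 1: Convex costs and constraints, with the Lipschitz constant and diameter normalized.*

**Memory–query trade-offs:** Woodworth and Srebro (2019) asked how much memory convex optimization needs. Marsden et al. (2022) proved the first trade-off, and recent advances include Menart et al. (2026) and Yu and Blanchard (2026). We use the memory model of this literature, as well as the idea of Marsden et al. that many independent near-solutions of a random linear system are expensive to store.

The closest lower bound is that of Blanchard (2024) for the feasibility problem. A policy with small CCV solves that problem, so his results already give polynomial CCV lower bounds for small memory when $\log T\le d^{o(1)}$. For randomized policies they do not extend beyond $d^{5/4}$ bits. Our obstruction is different. On our instances, low regret and low CCV are each attainable with $O(d\log T)$ bits, and only their combination is expensive.

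**Algorithmic ingredients:** From Sarkar and Sinha (2026b) we take the principle that violations pay for a decrease in the learning rate. Lifting to a cone is standard in approachability (Abernethy et al., 2011), and Lemma 1 is a conic form of the constraint reduction of Cutkosky (2020). Our rank-one updates resemble those of Online Newton Step (Hazan et al., 2007) and the rescaled Perceptron (Dunagan and Vempala, 2008). The matrix rounding imitates lattice size reduction (Babai, 1986), and the probabilistic counter follows the idea of Morris (1978).

## 2 Precursor: Playing from a Cone

Let $\mathcal X$ be a compact convex subset of the unit ball, and let $|\cdot|$ denote the Euclidean norm. Put $n=d+1$ and
$$\mathcal C=\{\lambda(x,1):\lambda\ge0,\ x\in\mathcal X\}\subset\mathbb R^n .$$
For $u\in\mathcal X$, write $\tilde u=2(u,1)$. Then $\tilde u\in\mathcal C$ and $|\tilde u|\le3$.

Any $y\in\mathbb R^n$ determines an action. Let $y^+$ be its Euclidean projection onto $\mathcal C$, and define $x(y)\in\mathcal X$ by $y^+=\lambda(x(y),1)$. If $y^+=0$, let $x(y)$ be a fixed point of $\mathcal X$. For a ball, this takes $O(d)$ operations.

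Let $\nu$ be the unit vector along $y-y^+$, with $\nu=0$ if $y=y^+$. For $a\in\mathbb R^d$, define
$$a^0=\tfrac12\big(-a,\langle a,x(y)\rangle\big),\qquad a^y=a^0-\langle a^0,\nu\rangle_+\,\nu .$$

**Lemma 1.** If $|a|\le1$, then $|a^y|\le1$, $\langle a^y,y\rangle\le0$, and $\langle a^y,\tilde u\rangle\ge\langle a,x(y)-u\rangle$ for all $u\in\mathcal X$.

*Proof.* Removing a component does not increase the norm, so $|a^y|\le|a^0|\le1$. Both $a^0$ and $\nu$ are orthogonal to $y^+$, and $\langle a^y,\nu\rangle\le0$. This gives the second claim. Finally, $\langle a^0,\tilde u\rangle=\langle a,x(y)-u\rangle$, and $\langle\nu,\tilde u\rangle\le0$ because $y-y^+$ lies in the polar cone. ∎

### 2.1 Two Gaussian estimates

**(G1)** An $m\times m'$ standard Gaussian matrix $Z$ satisfies $\Pr(\|Z\|>\sqrt m+\sqrt{m'}+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(G2)** A Gaussian vector in $\mathbb R^N$ with independent coordinates of standard deviation at least $s$ lies in any given ball of radius $\varrho$ with probability at most $\big(\sqrt e\,\varrho/(s\sqrt N)\big)^N$.

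For (G2), the density is at most $(2\pi s^2)^{-N/2}$ and the unit ball has volume at most $(2\pi e/N)^{N/2}$.

## 3 Problem formulation

### 3.1 Model and notation

We assume $d\ge2$ and a known horizon $T\ge3$. We scale so that $\mathcal X$ lies in the unit ball and all functions and supplied subgradients have Lipschitz constant or norm at most $1$. For diameter $D$ and Lipschitz constant $G$, regret and CCV scale with $GD$. As in Sarkar and Sinha (2026b), the adversary sees $x_t$ before choosing $f_t$ and $g_t$. We write $\|x\|_A^2=x^\top Ax$, and $\log$ is the natural logarithm.

An **$M$-bit policy** carries a state in $\{0,1\}^M$ from one round to the next. It computes $x_t$ from its state, observes $f_t$ and $g_t$, and computes its next state. Both maps are arbitrary measurable functions. They may depend on $t$ and on a random tape, neither of which is charged to the memory.

A policy is **$(R,V)$-good** if $\mathbb E\,\mathsf{Regret}_T\le R$ and $\mathbb E\,\mathsf{CCV}_T\le V$ against every adversary that respects Assumption 1.

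## 4 The Rounded Metric Algorithm

The algorithm has one parameter $\theta\in[T^{-1/2},1]$, the resolution at which it learns the feasible set. Set
$$H=\lceil10\log T\rceil,\qquad \beta=\frac1{24nH},\qquad w=\min\Big\{\beta,\frac1{\theta\sqrt T}\Big\}.$$

Its state consists of an epoch index $j$, a counter $Q$, a matrix $C$, and a unit vector $\omega\in\mathbb R^n$. We write $A=CC^\top$ and $v=C\omega$, so that $\|v\|_{A^{-1}}=1$. The two rounding maps used below are defined in Section 5.1.

> **Algorithm 1: Rounded Metric$(\theta)$**
>
> **Initialize:** $j=0$, $Q=0$, $C=I$, $\omega=e_n$.
>
> **For** $t=1,\dots,T$:
> 1. Put $y=A^{-1}v$ and play $x_t=x(y)$. Observe $\gamma_t=(g_t(x_t))_+$ and subgradients $\ell_t$ of $f_t$ and $a_t$ of $g_t$ at $x_t$. If $\gamma_t=0$, replace $a_t$ by $0$.
> 2. Let $\lambda_t=\|a_t^y\|_{A^{-1}}$. Call the round *coarse* if $\lambda_t>\theta$. Put $w_t=\beta/\lambda_t$ on a coarse round and $w_t=w$ otherwise. With $\eta=2^{-j}/\sqrt T$, form
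> $$h_t=\eta\,\ell_t^y+w_t\,a_t^y,\qquad v'=v+h_t .$$
> 3. On a coarse round, set $C\leftarrow\mathsf{RoundMat}\big(A+\frac{\beta}{12\lambda_t^2}\,a_t^y(a_t^y)^\top\big)$ and $A\leftarrow CC^\top$.
> 4. If $\|v'\|_{A^{-1}}\ge1$, divide $v'$ by this norm. Otherwise add the positive multiple of $e_n$ that makes the norm $1$. Set $\omega\leftarrow\mathsf{RoundVec}(C^{-1}v')$.
> 5. Increment $Q$ with probability $Hw\gamma_t$. If $Q=300H$, the epoch is *complete*: set $j\leftarrow\min\{j+1,\lceil\log_2T\rceil\}$ and reset $Q,C,\omega$.

Common feasibility gives $\gamma_t\le2$, so $Hw\gamma_t\le1$. Our main results are the following two theorems.

> **Theorem 1 (Achievability).** Algorithm 1 uses
> $$\tfrac d2\log_2T+\Delta_d\log_2(1/\theta)+O\big(d^2\log(d\log T)\big)$$
> bits. With probability at least $1-1/T$,
> $$\mathsf{Regret}_T\le36\sqrt T,\qquad \mathsf{CCV}_T=O\big((d\log T+\theta\sqrt T)\log T\big),$$
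> and the run takes $T$ projections onto $\mathcal C$ and $O(d^2T+d^5\log^3T)$ further arithmetic operations.

> **Theorem 2 (Converse).** There is an absolute constant $c>0$ with the following property. Suppose that an $M$-bit policy on the unit ball is $(K\sqrt T,V)$-good, where $K\ge1$. Put $b=\big(M-\frac d2\log_2T\big)_+/\Delta_d$. Then
> $$V+1\ \ge\ \frac{c\,2^{-b}\sqrt T}{K^{1+16/d}\,(1+b)^6}.$$
> This holds even if the costs are linear and the constraints are i.i.d. It also holds if both are required to be affine.

> **Corollary 3 (The trade-off).** Let $M^\star(V)$ be the least memory of a $(38\sqrt T,V)$-good policy on the unit ball. There is an absolute constant $C_0$ such that, for $C_0\,d\log^2T\le V\le\sqrt T$,
> $$M^\star(V)=\tfrac d2\log_2T+\Delta_d\log_2\frac{\sqrt T}{V}\pm O\big(d^2\log(d\log T)\big).$$

**Tightness of the bounds:** For fixed $d$, the error term is $O(\log\log T)$. Polylogarithmic CCV therefore becomes possible at $\big(\frac{d+\Delta_d}{2}+o(1)\big)\log_2T$ bits. The coefficient is $7/2$ in dimension three and grows as $d^2/8$.

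**Observation: a deterministic version.** The proof uses randomness only through properties (E1) and (E2) below. Both hold surely if $\mathsf{RoundVec}$ rounds to the nearest grid point with $\delta=\beta^2/(2T)$, and $Q$ accumulates $Hw\gamma_t$ to precision $1/T$ until it reaches $300H$. This gives a deterministic policy with the same guarantees, at the price of $\frac d2\log_2T+O(\log T)$ more bits.

## 5 Proof of Theorem 1

### 5.1 Two Rounding Results

**Lemma 2 (Storing a metric).** Let $A\succeq I$ and $0<\varepsilon\le1$. In $O(n^3)$ operations one can compute a matrix $\hat C$ with $A\preceq\hat C\hat C^\top\preceq(1+\varepsilon)A$. If $A\preceq\kappa I$ with $\kappa\ge3$, then $\hat C$ is described by
$$\lfloor n^2/4\rfloor\log_2\sqrt\kappa+O\big(n^2\log(n/\varepsilon)+n\log\log\kappa\big)\quad\text{bits}.$$

*Proof.* Apply Cholesky factorization, always pivoting on the largest remaining diagonal entry. After permuting coordinates, $A=FF^\top$ with $F$ lower triangular and
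$$\sqrt\kappa\ge F_{11}\ge\dots\ge F_{nn}\ge1,\qquad |F_{il}|\le F_{ll}.$$
Put $\tau=\varepsilon/(8n)$, and let $u_i$ be the power of two in $(\tau F_{ii}/2,\tau F_{ii}]$.

We construct a lower triangular $E$ with entries in $[-\tau,\tau]$. In column $l$, choose $E_{il}$ for $i=l,\dots,n$ in turn so that
$$(F(I+E))_{il}=F_{il}+\sum_{l\le r<i}F_{ir}E_{rl}+F_{ii}E_{il}$$
is an integer multiple of $u_i$. Since $\|E\|\le\varepsilon/8$, the matrix $\hat C=F(I+E)/(1-\varepsilon/8)$ satisfies the two required inequalities.

Store the permutation and the exponents of the $u_i$. The displayed entry has absolute value at most $2F_{ll}\le4u_l/\tau$. It therefore fits in a field of $\log_2(F_{ll}/F_{ii})+O(\log(1/\tau))$ bits, whose width is determined by the stored exponents. Finally,
$$\sum_{l<i}\log_2\frac{F_{ll}}{F_{ii}}=\sum_{r=1}^{n-1}r(n-r)\log_2\frac{F_{rr}}{F_{r+1,r+1}}\le\lfloor n^2/4\rfloor\log_2\sqrt\kappa .\qquad∎$$

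The map $\mathsf{RoundMat}$ is this procedure with $\varepsilon=\beta^2$.

For $\mathsf{RoundVec}$, put $\delta=\beta^3/\sqrt T$. Given a unit vector $\omega$, round each coordinate without bias to a neighbouring multiple of $\delta/\sqrt n$. The result is $\omega+\zeta$, where $|\zeta|\le\delta$ and $\mathbb E\zeta=0$. We store this grid point and interpret it as the unit vector $\hat\omega=(\omega+\zeta)/|\omega+\zeta|$.

**Lemma 3 (Storing a direction).** The grid point is described by $d\log_2(1/\delta)+O(d\log d)$ bits. The error $\hat\omega-\omega$ is the sum of a mean-zero vector of norm at most $\delta$ and a vector of norm at most $6\delta^2$.

*Proof.* Store the position and sign of a coordinate of largest magnitude, and the other $d$ coordinates in full. The squared norm lies in a known interval of length $4\delta$, and the omitted coordinate has magnitude at least $(1-\delta)/\sqrt n$. Hence that coordinate has only $O(n)$ possible values.

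For the second claim, expand $x\mapsto x/|x|$ at $\omega$. The linear term is $\zeta-\langle\zeta,\omega\rangle\omega$. The second derivative along $\zeta$ has norm at most $6|\zeta|^2/|x|^2$, and $|x|\ge3/4$ on the relevant segment. ∎

Let $\chi_t$ be the error $\hat\omega-\omega$ on round $t$, and let $I_t$ indicate that $Q$ is incremented. We claim that, with probability at least $1-1/T$, sums over every interval of rounds satisfy

**(E1)** $\ \big|\sum\chi_t\big|\le\beta^2$;

**(E2)** $\ \sum I_t\le2Hw\sum\gamma_t+H\ $ and $\ Hw\sum\gamma_t\le2\sum I_t+2H$.

For (E1), Azuma's inequality bounds each coordinate of the martingale part by $\delta\sqrt{2nHT}$, except with probability $2e^{-nH}$. The whole sum then has norm at most $n\sqrt{2H}\beta^3+6\beta^6\le\beta^2$.

For (E2), a Bernoulli variable $I$ of mean $p$ satisfies $\mathbb Ee^{I-2p}\le1$ and $\mathbb Ee^{p/2-I}\le1$. Markov's inequality for the resulting supermartingales shows that each inequality fails with probability at most $e^{-H}$. A union bound over intervals and coordinates gives total failure probability at most $4T^{-8}$.

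### 5.2 Proof of the Memory Bound

**Lemma 4.** Every epoch has fewer than $\beta^{-2}$ coarse rounds. Every matrix passed to $\mathsf{RoundMat}$ has trace at most $\kappa=9nH/\theta^2$.

*Proof.* A coarse round adds at most $\beta/(12\theta^2)$ to the trace, and rounding multiplies the trace by at most $1+\beta^2$. Throughout the first $\beta^{-2}$ coarse rounds of an epoch, the trace is therefore at most
$$e\Big(n+\frac1{12\beta\theta^2}\Big)\le\kappa .$$
Each coarse round also multiplies $\det A$ by at least $1+\beta/12$. After $\beta^{-2}$ of them we would have $\log\det A\ge1/(24\beta)=nH$. The AM–GM inequality would then give $H\le\log(\kappa/n)\le\log(9HT)$, contradicting the choice of $H$. ∎

Since $\lfloor n^2/4\rfloor=\Delta_d$, Lemma 2 stores $C$ in $\Delta_d\log_2(1/\theta)+O(d^2\log(dH))$ bits. Lemma 3 stores $\omega$ in $\frac d2\log_2T+O(d\log(dH))$ bits. The integers $j$ and $Q$ take $O(\log H)$ bits. This proves the memory bound.

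### 5.3 A Potential Function for One Epoch

We use the potential $\langle v,\tilde u\rangle$. It gains from both regret and violation, and its magnitude is at most $\|\tilde u\|_A$. Updating the metric raises this ceiling, but only by a small fraction of the gain from the violation.

**Lemma 5.** Assume (E1). For every epoch, complete or not, and every $u\in\mathcal X^\star$,
$$\eta\sum_t\big(f_t(x_t)-f_t(u)\big)+\frac w2\sum_t\gamma_t\le36,\tag{1}$$
where the sums run over the rounds of the epoch.

*Proof.* Let $A_t,C_t,v_t$ be the values at the start of round $t$. Values after the last round of the epoch are taken before the reset. The matrices $A_t$ increase within the epoch. Let $\Psi$ be the final, and hence largest, value of $\|\tilde u\|_{A_t}$.

Put $\Lambda=\sum_tw_t\langle a_t^y,\tilde u\rangle$. Lemma 1 and convexity give $\langle a_t^y,\tilde u\rangle\ge\gamma_t\ge0$. Since $\lambda_t\le1$, we have $w_t\ge w$. Therefore
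$$\Lambda\ge w\sum_t\gamma_t,\qquad \sum_t\langle h_t,\tilde u\rangle\ge\eta\sum_t\big(f_t(x_t)-f_t(u)\big)+\Lambda .\tag{2}$$

*Growth of the potential.* Lemma 1 gives $\langle h_t,A_t^{-1}v_t\rangle\le0$, so
$$\|v_t+h_t\|_{A_{t+1}^{-1}}^2\le\|v_t+h_t\|_{A_t^{-1}}^2\le1+\|h_t\|_{A_t^{-1}}^2 .$$
The division in Step 4 thus moves $v'$ by at most $\frac12\|h_t\|^2_{A_t^{-1}}$ in the $A_{t+1}^{-1}$ norm. Adding a positive multiple of $e_n$ only raises the potential. In both cases,
$$\langle v_{t+1},\tilde u\rangle\ge\langle v_t,\tilde u\rangle+\langle h_t,\tilde u\rangle-\tfrac12\|h_t\|^2_{A_t^{-1}}\Psi+\langle C_{t+1}\chi_t,\tilde u\rangle .$$

By Lemma 4,
$$\tfrac12\sum_t\|h_t\|^2_{A_t^{-1}}\le T\eta^2+Tw^2\theta^2+\beta^{-2}\beta^2\le3 .$$
The same lemma splits the epoch into at most $\beta^{-2}$ intervals on which $C_{t+1}$ is constant. By (E1), the rounding terms sum to at most $\beta^2\Psi$ in absolute value on each. The initial and final potentials have magnitude at most $\Psi$. Telescoping gives
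$$\sum_t\langle h_t,\tilde u\rangle\le2\Psi+3\Psi+\Psi=6\Psi .\tag{3}$$

*Growth of the ceiling.* On a coarse round, put $z_t=\langle a_t^y,\tilde u\rangle/\lambda_t$. Then $0\le z_t\le\|\tilde u\|_{A_t}$, so
$$\|\tilde u\|_{A_{t+1}}\le\sqrt{1+\beta^2}\sqrt{\|\tilde u\|_{A_t}^2+\beta z_t^2/12}\le\sqrt{1+\beta^2}\,\big(\|\tilde u\|_{A_t}+\beta z_t/24\big).$$
The factors $\sqrt{1+\beta^2}$ have product at most $2$, and $\sum\beta z_t\le\Lambda$. Hence $\Psi\le6+\Lambda/12$. Substituting this in (3) and using (2) proves (1). ∎

### 5.4 Proof of the CCV and Regret Bounds

Assume (E1) and (E2), and fix $u\in\mathcal X^\star$. By (E2), every epoch has $w\sum\gamma_t\le602$, and every complete epoch has $w\sum\gamma_t\ge144$.

By (1), the regret against $u$ in epoch $j$ is at most $36\cdot2^j\sqrt T$. If the epoch is complete, it is at most $-36\cdot2^j\sqrt T$. Regret in an epoch is at least $-2T$, so epoch $j$ can be completed only if $18\cdot2^j\le\sqrt T$. There are thus at most $\log_2T$ epochs, and the cap in Step 5 is never reached. It follows that
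$$\mathsf{CCV}_T\le\frac{602\log_2T}{w}=O\big((d\log T+\theta\sqrt T)\log T\big).$$
If $j_*$ is the last epoch, then
$$\mathsf{Regret}_T\le36\sqrt T\Big(2^{j_*}-\sum_{j<j_*}2^j\Big)=36\sqrt T .$$

Since $C$ is triangular up to a permutation, a round takes one projection and $O(d^2)$ operations. Each of the $O(d^2\log^3T)$ coarse rounds takes $O(d^3)$ more. This proves Theorem 1. ∎

## 6 Proof of Theorem 2

### 6.1 A No-Regret Policy Follows Every Martingale

Put $k=\lfloor d/2\rfloor$ and $m=\lceil d/2\rceil$, so that $m(k+1)=\Delta_d$. Write actions as $x=(p,q)\in\mathbb R^k\times\mathbb R^m$. Call an affine map $\phi(p)=Bp+q_0$ *admissible* if $\|B\|\le\frac12$ and $|q_0|\le\frac12$.

Fix an admissible $\phi$, an integer $1\le J\le T$, a step length $\rho\le1/(16\sqrt J)$, and a probability $\pi>0$. Form $J$ consecutive blocks of $L=\lfloor T/J\rfloor$ rounds. Any remaining rounds have zero cost. The adversary has three parts.

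**Targets.** Start from a point $z_0\in\mathbb R^k$ with $|z_0|\le\frac14$. Block $j$ is *active* if $|z_{j-1}-z_0|\le\frac18$. In that case,
$$z_j=z_{j-1}+\rho\,\xi_jc_j,$$
where the vector $c_j$ has norm at most $1$ and may depend on the past, and $\xi_j$ is a fresh uniform sign. Otherwise $z_j=z_{j-1}$.

The targets form a martingale with $|z_j|\le\frac12$. They stay fixed once a block is inactive, and $\mathbb E|z_J-z_0|^2\le J\rho^2$. By Chebyshev's inequality, all blocks are active with probability at least $3/4$.

**Costs.** In block $j$, the cost is $f_t(p,q)=\langle\ell_t,p\rangle$. Here $\ell_t$ is a fixed function of $p_t-z_j$ that satisfies $|\ell_t|\le1$ and $\langle\ell_t,p_t-z_j\rangle\ge\frac12|p_t-z_j|$.

**Constraints.** Each round is independently an *audit* with probability $\pi$. On other rounds, $g_t\equiv0$. On an audit, $g_t$ is a convex $1$-Lipschitz function that vanishes on the graph of $\phi$ and satisfies $g_t(x_t)\ge\frac14|q_t-\phi(p_t)|$.

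The choice $g_t=\frac12|q-\phi(p)|$ makes the constraints i.i.d. The choice $g_t=\frac12\langle n_t,q-\phi(p)\rangle$, with $n_t$ the unit vector along $q_t-\phi(p_t)$, makes them affine.

Let $(\bar p_j,\bar q_j)$ be the average action in block $j$, and define
$$\mathsf{trk}_j=\frac1L\sum_{t\in\text{block }j}|p_t-z_j|,\qquad \mathsf{err}_j=|\bar q_j-\phi(\bar p_j)| .$$
By convexity, $|\bar p_j-z_j|\le\mathsf{trk}_j$.

**Lemma 6 (Tracking).** Every $(R,V)$-good policy satisfies
$$\sum_j\mathbb E\,\mathsf{trk}_j\le\frac{2R}{L},\qquad \sum_j\mathbb E\,\mathsf{err}_j\le\frac{4V}{\pi L}.$$

*Proof.* The point $(z_J,\phi(z_J))$ lies in the unit ball and satisfies every constraint. Given the history through a round of block $j$, the conditional mean of $z_J$ is $z_j$. Hence
$$R\ge\mathbb E\sum_t\langle\ell_t,p_t-z_J\rangle=\mathbb E\sum_j\sum_{t\in\text{block }j}\langle\ell_t,p_t-z_j\rangle\ge\frac L2\sum_j\mathbb E\,\mathsf{trk}_j .$$
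The audit coin of round $t$ is independent of $x_t$, so $V\ge\frac\pi4\sum_t\mathbb E|q_t-\phi(p_t)|$. Convexity within each block gives the second bound. ∎

### 6.2 Proof of the CCV Lower Bound

Let $R=K\sqrt T$, and set
$$h=\Big\lceil\frac k{4(1+b)}\Big\rceil,\qquad \alpha=\frac hk,\qquad \epsilon=\frac{\sqrt\alpha}2,\qquad r=k-2(h-1),\qquad N=m(r+1).$$
Then $\frac1{4(1+b)}\le\alpha\le1$ and $r\ge k\big(1-\frac1{2(1+b)}\big)\ge k/2$. Consequently,
$$\frac{b\Delta_d}N\le b+1,\qquad \frac dN\le\frac2{r+1}\le\min\Big\{1,\frac8d\Big\}.\tag{4}$$

Take $J=\lfloor2^{-22}\alpha^3T/K^2\rfloor$. If $J=0$, the right side in Theorem 2 is at most $1$ for small $c$, and there is nothing to prove. Otherwise put
$$\rho=\frac1{16\sqrt J},\qquad \pi=\frac1{2L},\qquad \sigma=\frac1{47}\,2^{-b\Delta_d/N}\Big(\frac JT\Big)^{d/N}.$$
A block *succeeds* if $\mathsf{trk}_j\le\epsilon\rho$ and $\mathsf{err}_j\le\sigma\rho$.

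Make the following independent choices. Draw $z_0$ uniformly from the ball of radius $\frac14$, and each $c_j$ uniformly from $\{e_1,\dots,e_k\}$. Let $[B\ \ q_0]=Z/(10\sqrt m)$, where $Z$ is an $m\times(k+1)$ standard Gaussian matrix. By (G1) with $t=2.5$, the map $\phi$ is admissible with probability at least $0.95$. We play the game only in that case. The targets are independent of $\phi$ and of the policy's tape.

**Dry runs.** Fix a block $j$. Condition on the tape and on $z_0,\dots,z_{j-1}$, with block $j$ active. For a state $s$, an index $i\in[k]$ and a sign $\xi$, the *dry run* $(s,i,\xi)$ is the execution of block $j$ from state $s$, with target $z_{j-1}+\rho\xi e_i$ and no audits. The actions in a dry run do not depend on $\phi$.

Say that $s$ *knows* $i$ if both dry runs $(s,i,\pm)$ succeed. Let $\mathcal K$ be the event that some state knows at least $k-h+1$ indices.

**Lemma 7.** $\Pr(\mathcal K\mid\text{block }j\text{ is active})\le1/16$.

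*Proof.* Fix a state $s$ and a set $I$ of $k-h+1$ indices. We may assume that all $2|I|$ associated dry runs have $\mathsf{trk}_j\le\epsilon\rho$, a condition that does not involve $\phi$. The $p$-part of the first action from $s$ is then within $L\epsilon\rho+\rho\le2L\rho$ of $z_{j-1}$. Call a state with this last property *near*.

Let $(\bar p^{\,i,\pm},\bar q^{\,i,\pm})$ be the average actions in the dry runs. Let $U$ and $Y$ be the matrices with columns
$$\frac{\bar p^{\,i,+}-\bar p^{\,i,-}}{2\rho}\qquad\text{and}\qquad\frac{\bar q^{\,i,+}-\bar q^{\,i,-}}{2\rho},\qquad i\in I .$$
The column of $U$ indexed by $i$ is within $\epsilon$ of $e_i$. Thus $U$ differs from a matrix with orthonormal columns by a matrix of squared Frobenius norm at most $k\epsilon^2=h/4$. At most $h-1$ singular values of this difference exceed $\frac12$. Hence $U$ has at least $|I|-(h-1)=r$ singular values that are at least $\frac12$. Let $O$ have $r$ corresponding right singular vectors as its columns.

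If $s$ knows every index in $I$, each column of $BU-Y$ has norm at most $\sigma$. Therefore
$$\|BUO-YO\|_F\le\sqrt k\,\sigma .$$
The columns of $UO$ are orthogonal and have norm at least $\frac12$. So $BUO$ has $mr$ independent Gaussian entries of standard deviation at least $1/(20\sqrt m)$. By (G2), the displayed event has probability at most $\big(20\sqrt{ek/r}\,\sigma\big)^{mr}\le(47\sigma)^{mr}$.

Given $B$, the success of any one of these dry runs confines $q_0$ to a ball of radius $\sigma\rho$. By (G2), this has probability at most $(47\sigma\rho)^m$. Altogether, $s$ knows every index in $I$ with probability at most $(47\sigma)^N\rho^m$.

Now average over $z_0$. The displacement $z_{j-1}-z_0$ and the event that block $j$ is active are independent of $z_0$. So each state is near with probability at most $(8L\rho)^k$. A union bound over $s$ and $I$ bounds the probability in the lemma by
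$$2^M(8L\rho)^k\,2^k(47\sigma)^N\rho^m\le2^M(4\sqrt L\rho)^d(47\sigma)^N\le4^{-d}\,2^{b\Delta_d}\Big(\frac TJ\Big)^d(47\sigma)^N=4^{-d}.$$
Here we used $k\le d/2$, $4\sqrt L\rho\le\sqrt T/(4J)$, and $2^MT^{-d/2}\le2^{b\Delta_d}$. ∎

With probability at least $\frac34\big(1-\frac1{16}-0.05\big)\ge\frac12$, block $j$ is active, $\phi$ is admissible, and $\mathcal K$ does not occur. On this event, the actual state at the start of the block fails to know at least $h$ indices. The fresh pair $(c_j,\xi_j)$ then selects a failing dry run with probability at least $\alpha/2$. Independently, the block has no audit with probability at least $\frac12$, and in that case it coincides with the dry run.

Thus, for each $j$, the probability that $\phi$ is admissible and block $j$ fails is at least $\alpha/8$. Summing over $j$ and applying Markov's inequality to Lemma 6 gives
$$\frac{\alpha J}8\le\frac{2R}{L\epsilon\rho}+\frac{8V}{\sigma\rho}.$$
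Since $L\ge T/(2J)$, the first term on the right is at most $128JK\sqrt{J/(\alpha T)}\le\alpha J/16$. It follows that
$$V\ge2^{-11}\alpha\,\sigma\sqrt J .$$
Finally, $J\ge2^{-23}\alpha^3T/K^2$, and (4) gives $\sigma=\Omega(2^{-b}\alpha^3K^{-16/d})$. Therefore
$$V=\Omega\Big(\frac{\alpha^{11/2}\,2^{-b}\sqrt T}{K^{1+16/d}}\Big).$$
As $\alpha\ge1/(4(1+b))$, Theorem 2 follows. ∎

### 6.3 Proof of Corollary 3

For the upper bound, apply Theorem 1 with $\theta=V/(C_1\sqrt T\log T)$ for a large constant $C_1$, and then take $C_0$ large. The failure event adds at most $2$ to each expectation.

For the lower bound, first let $g_t\equiv0$ and $f_t(x)=|x-z|$, with $z$ uniform in the unit ball. Given the tape, at most $2^M$ actions are possible on round $t$. Hence $|x_t-z|\ge2^{-(M+1)/d}$ with probability at least $\frac12$. Expected regret $38\sqrt T$ therefore forces $M\ge\frac d2\log_2T-O(d)$, and so
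$$M\ge\tfrac d2\log_2T+b\Delta_d-O(d).$$
Theorem 2 with $K=38$ gives $2^b(1+b)^6=\Omega(\sqrt T/V)$. Thus $b\ge\log_2(\sqrt T/V)-O(1+\log\log T)$, which completes the proof. ∎

## 7 Extension to Running Time

A policy that follows $z_j$ along the graph of $B$ is approximately multiplying by $B$. This gives a conditional lower bound on time, whatever the memory.

The **OMv conjecture** (Henzinger et al., 2015, Conjecture 1.1) concerns an $N\times N$ Boolean matrix and $N$ vectors that arrive one at a time. Each product must be output before the next vector arrives. The conjecture states that, for every $\varepsilon>0$, no algorithm does this in total time $O(N^{3-\varepsilon})$ with error probability at most $1/3$.

In this section, $\tilde O$ hides powers of $\log(dT)$, and inputs and actions have $\tilde O(1)$ binary digits per coordinate.

> **Theorem 4.** Assume the OMv conjecture, and fix $0<\varepsilon<\frac12$. No randomized algorithm for COCO on the unit ball has, for all $d$ and $T$, expected regret $\tilde O(\sqrt T)$, expected CCV $\mathrm{poly}(d)\,T^{1/2-\varepsilon}$, and total running time $\tilde O(d^{2-\varepsilon}T)+\mathrm{poly}(d,\log T)$. This holds even for linear costs and constraints.

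*Proof.* Suppose that such an algorithm exists. Given an OMv instance, choose a power of two $k=\Theta(N^\lambda)$, where $\lambda>0$ is a small constant. Cut the matrix into $O(N^2/k^2)$ submatrices of size $k\times k$. It suffices to answer $N$ online integer products for one submatrix $P$ in expected time $\tilde O(Nk^{2-\varepsilon})$, with error probability at most $N^{-3}$. The total time is then $\tilde O(N^3/k^\varepsilon)$, which contradicts the conjecture.

Use the adversary of Section 6.1 with $d=2k$, $B=P/(2k)$, $q_0=0$, $z_0=0$, $\pi=1/k$, and linear audits. Its definition leaves room to round $\ell_t$ and $n_t$ to $O(\log k)$ bits per coordinate. Put $S=\log_2(8k^2)$ and $J=2N(S+1)$. Let $\rho$ be the largest power of two not exceeding $1/(16\sqrt J)$. Let $T=JL$, where $L$ is a power of two of polylogarithmic size.

*An attempt.* Group the blocks into $2N$ attempts of $S+1$ blocks each. An attempt works on the current query $v\in\{0,1\}^k$ and starts with $c^{(0)}=v/k$. Its first block uses $c_j=0$. For $i=0,\dots,S-1$, the next block $j$ uses $c_j=c^{(i)}$, after which we compute
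$$\hat p_i=\xi_j\frac{\bar p_j-\bar p_{j-1}}\rho,\qquad \hat q_i=\xi_j\frac{\bar q_j-\bar q_{j-1}}\rho,\qquad c^{(i+1)}=2\big(c^{(i)}-\hat p_i\big).$$
If $|c^{(i+1)}|>1$, we replace it by zero. All these numbers have $\tilde O(1)$ binary digits.

Call the attempt *good* if all its blocks are active and satisfy $\mathsf{trk}_j\le\rho/4$ and $\mathsf{err}_j\le\rho/(64k^2)$. In a good attempt, $|\hat p_i-c^{(i)}|\le\frac12$, so no replacement occurs. Also $|\hat q_i-B\hat p_i|\le1/(32k^2)$. Since $c^{(0)}=\sum_{i<S}2^{-i}\hat p_i+2^{-S}c^{(S)}$,
$$\Big|Pv-2k^2\sum_{i<S}2^{-i}\hat q_i\Big|\le2k^2\Big(\frac1{16k^2}+\frac{2^{-S}}2\Big)=\frac14 .$$
Rounding to integers therefore recovers $Pv$.

*Many attempts are good.* By Lemma 6, the expected number of blocks that miss either tolerance is
$$O\Big(\frac{\sqrt J\,(R+k^3V)}L\Big)=\frac{N\,\mathrm{polylog}(N)}{\sqrt L}+\mathrm{poly}(k)\,\tilde O(N^{1-\varepsilon}).$$
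This is at most $N/8$ for large $N$, provided that $L$ is a large enough polylogarithm and $\lambda$ is small enough. All blocks are active with probability at least $3/4$. Hence, with probability at least $\frac12$, at least $N$ attempts are good.

*Checking answers.* Use Freivalds' test. Precompute $\zeta^\top P$ for $O(\log N)$ secret uniform vectors $\zeta\in\{0,1\}^k$. Accept a candidate $y$ if $\zeta^\top y=(\zeta^\top P)v$ for all of them. On acceptance, output $y$ and fetch the next query, using zero queries after the last one. Otherwise retry the same query. If the horizon runs out, start a fresh copy of the game.

With an exact test, $O(\log N)$ copies answer all queries with probability at least $1-N^{-4}$. That idealized run is independent of the vectors $\zeta$. By a union bound over its candidates, the actual run agrees with it with probability at least $1-N^{-4}$.

Outside the policy, we spend $\tilde O(k)$ time per round and $\tilde O(k^2)$ per audit. Since $T=\tilde O(N)$ and $\pi=1/k$, the expected total time is $\tilde O(Nk^{2-\varepsilon})$ for small $\lambda$. ∎

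## 8 Conclusion

At $O(\sqrt T)$ regret, the optimal CCV falls from $\sqrt T$ to polylogarithmic at the rate of one halving per $\lfloor(d+1)^2/4\rfloor$ bits. The CCV bounds of Sinha and Vaze (2024) and Sarkar and Sinha (2026b) are the two ends of this curve, and one efficient policy traces all of it.

Two cases remain open. Our bounds do not match when the regret may be polynomially larger than $\sqrt T$. Our lower bounds also use costs chosen after the action is seen, so they do not cover randomized policies facing oblivious costs.

## References

- J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
- L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
- H. Balasundaram, K. K. Mahendran, R. Vaze. Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization. arXiv:2607.10808, 2026.
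- M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. ICML, 2020.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- M. Henzinger, S. Krinninger, D. Nanongkai, T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC, 2015.
- M. Mahdavi, R. Jin, T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 2012.
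- S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
- R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 1978.
- D. Sarkar, A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.
- D. Sarkar, A. Sinha. A geometric approach to constrained online learning. arXiv:2605.21107, 2026a.
- D. Sarkar, A. Sinha. $\tilde O(\sqrt T)$ regret and polylogarithmic constraint violation for COCO. arXiv, October 2026b.
- A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
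- B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
- J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
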